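# Counting the Function Evaluations of Continuous Normalizing Flow with Polynomial Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many function evaluations a continuous normalizing flow still needs once its trajectories have been regularized into polynomials of degree $d$. For $d=1$, one Euler step is exact. For $d\ge2$, we prove that no solver with a fixed budget is exact, although $d$ evaluations, and no fewer, reach every positive tolerance. If each evaluation has error $\eta$, then reaching accuracy $O(\eta)$ takes $\Theta(\ln\ln(1/\eta))$ evaluations. For parabolas, the optimal error after $N$ evaluations is $\eta^{1-2^{1-N}}$, up to a factor polynomial in $N$. If only the computed trajectory is a polynomial, the coefficient of $\ln\ln(1/\eta)$ lies between $d^2/4$ and $d^2/2$. If all trajectories are polynomials, it is $\Omega(d)$ and $O(d^{1.99})$. Thus a solver can profit from the regularization of trajectories that it was not asked to compute.

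## 1 Introduction

A continuous normalizing flow (CNF) transforms its input by solving an ordinary differential equation (ODE) whose right-hand side is a neural network (Chen et al. 2018). Its cost is measured by the number of function evaluations (NFE).

To lower this cost, Huang and Yeh (2021) introduced Trajectory Polynomial Regularization (TPR), which pulls trajectories toward polynomials of degree $d$. They argue that any degree up to the order of the solver is ideal, because the derivative governing the truncation error then vanishes. Their theorems and experiments use $d=1$.

However, the argument is incomplete for $d\ge2$. A solver does not know the trajectory, so it evaluates the field at points slightly off it. This causes an error even when the trajectory is exactly a polynomial. What, then, is the NFE of a flow whose TPR loss is zero?

We study this question over all deterministic adaptive solvers. The answer depends on the precision of the evaluations, through a double logarithm. It also depends on whether the loss vanishes only at the given input or at every input. Our upper bounds are independent of the data dimension, and our lower bounds hold already in dimension one.

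Section 2 gives the setting and related work. Section 3 describes the solvers and states four theorems. Section 4 works through an example, and Appendix A contains the proofs.

## 2 Preliminaries

### 2.1 Background

A CNF sends $x\in\mathbb R^D$ to $y(1)$, where
$$y'(t)=v(y(t),t),\qquad y(0)=x.$$
We assume that $v$ is continuous and $1$-Lipschitz in its first argument, and that $|y'|\le1$ on the trajectory from $x$. Larger fixed bounds only change the constants in our error estimates.

The TPR loss is the mean squared residual of a degree-$d$ regression on randomly sampled points of the trajectory. With at least $d+2$ points, its expectation vanishes exactly when the trajectory is a polynomial of degree at most $d$. This gives two classes of fields.

- $\mathcal T_d$: the **trajectory** from $x$ is a polynomial of degree at most $d$.
- $\mathcal F_d\subset\mathcal T_d$: every trajectory of the **flow** is such a polynomial.

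A solver knows $x$, $d$ and a precision $\eta\in[0,1]$. It deterministically chooses $N$ queries $(z_i,t_i)\in\mathbb R^D\times[0,1]$, each depending on the earlier answers. It receives arbitrary answers $g_i$ with $|g_i-v(z_i,t_i)|\le\eta$, and then outputs an estimate of $y(1)$. Its own arithmetic is exact. The number $\eta$ can model rounding inside the network, or the uniform distance from a trained network to a perfectly regularized field.

Let $E(\mathcal C,N,\eta)$ be the infimum over solvers of the worst-case error on a class $\mathcal C$. Every solver has error at least $\eta$, since the answer $0$ is valid for all constant fields of norm $\eta$. For a constant $K$, we therefore define
$$\mathrm{NFE}(\mathcal C,\eta)=\min\{N:E(\mathcal C,N,\eta)\le K\eta\}.$$
The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences.

### 2.2 Related work

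Straight flows, for which one Euler step is exact, are studied by Liu, Gong, and Liu (2023) and Marzouk, Ren, and Zech (2025). Kelly et al. (2020) penalize a higher derivative of the trajectory and compare its order with the solver's order empirically. Park et al. (2024) sample parabolic flows in one step by training a second network for the acceleration. Our solvers see only the velocity.

It is classical that implicit collocation reproduces polynomial solutions, whereas explicit Runge–Kutta methods in general do not (Hairer, Nørsett, and Wanner 1993). The closest complexity result we know is by Kacewicz and Przybyłowicz (2016). For fields of Hölder smoothness $r$ and evaluations of precision $\eta$, they obtain the optimal error $\Theta(N^{-r}+\eta)$. Reaching $O(\eta)$ then costs a power of $1/\eta$. Chen et al. (2026) and Wang and Zhang (2026) find sharp trade-offs between NFE, dimension and score error for diffusion sampling. Their samplers use polynomial prediction, but their bounds concern output distributions.

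Our solvers are built from Picard iteration and Adams–Bashforth extrapolation. Starting with tiny steps is standard in Adams codes (Shampine and Gordon 1975), and nearly coincident nodes appear in the formulas of Ono (1989). Our lower bounds use resisting oracles (Nemirovski and Yudin 1983), a standard determinant potential, and the squared polynomials familiar from Gaussian quadrature. To our knowledge, the resulting complexity bounds are new.

## 3 Method

Let $y$ be a polynomial trajectory through a known base point $(z_0,t_0)$. The solver stores a polynomial $\hat p$ of degree less than $d$ as its estimate of $y'$, and predicts $\hat y(t)=z_0+\int_{t_0}^t\hat p$. Write
$$e=y'-\hat p=\sum_{k<d}e_k(t-t_0)^k,\qquad \|e\|_\tau=\max_k|e_k|\tau^k\quad(0<\tau\le1).$$
Initially the base point is $(x,0)$ and $\hat p=0$, so $\|e\|_1\le C$.

A *block* $I$ is a set of consecutive indices in $\{0,\dots,d-1\}$, and $e_I$ is the part of $e$ with those indices. A *sweep* on $I$ at scale $\tau$ has three steps.

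1. Query $(\hat y(s),s)$ at the times $s=t_0+i\tau/|I|$, for $1\le i\le|I|$.
2. Subtract $\hat p(s)$ from each answer.
3. Interpolate these residuals by a polynomial with indices in $I$, and add it to $\hat p$.

Each residual differs from $e_I(s)$ by at most $|\hat y(s)-y(s)|+|e_{I^c}(s)|+\eta$. After rescaling time by $\tau$, the interpolation matrix is fixed and invertible. Hence
$$\|e_I^{\rm new}\|_\tau\le C\big(\tau\|e\|_\tau+\|e_{I^c}\|_\tau+\eta\big).\tag{1}$$

For example, let $d=2$. One query at $(x,0)$ gives $|e_0|\le\eta$. A sweep on $\{1\}$ then turns a bound $|e_1|\le\varepsilon$ into $C(\tau\varepsilon+\eta/\tau)$. A small scale keeps the query close to the trajectory but amplifies the evaluation error. The best choice gives $C\sqrt{\eta\varepsilon}$, so each evaluation halves the number of missing digits. The following theorems show that this is optimal and treat all degrees. They hold in every dimension $D\ge1$.

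**Theorem 1.** *Let $d\ge2$, and let $\mathcal C$ be $\mathcal T_d$ or $\mathcal F_d$. Then $E(\mathcal C,d,0)=0$ and $E(\mathcal C,d-1,0)>0$. Moreover, for every $N$, every solver with $N$ exact evaluations has positive error on some field in $\mathcal F_2$.*

**Theorem 2.** *For all $N\ge1$ and $0<\eta\le1$,*
$$2^{-17}N^{-4}\,\eta^{1-2^{1-N}}\le E(\mathcal F_2,N,\eta)\le E(\mathcal T_2,N,\eta)\le C\,\eta^{1-2^{1-N}}.$$

In the next two theorems, $d\ge2$ is fixed, $K$ is any fixed constant above a threshold depending on $d$, and $\eta\to0$.

**Theorem 3.**
$$\left(\tfrac14-o(1)\right)d^2\ln\ln\tfrac1\eta\le\mathrm{NFE}(\mathcal T_d,\eta)\le\left(\tfrac12+o(1)\right)d^2\ln\ln\tfrac1\eta.$$

**Theorem 4.** *There is an absolute constant $c_0$ such that*
$$\left(\tfrac1{10}-o(1)\right)d\,\ln\ln\tfrac1\eta\le\mathrm{NFE}(\mathcal F_d,\eta)\le\big(c_0+o(1)\big)\,d^{1.99}\ln\ln\tfrac1\eta.$$

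The solver for Theorems 2 and 3 is Adams–Bashforth on a doubly exponential time grid. The idea of the lower bound in Theorem 3 is that a query at time $t$ reduces the volume of possible trajectories by a limited factor, roughly a power of $1/t$. Very early queries, in turn, reveal little because of the evaluation error.

The upper bound in Theorem 4 uses a property of $\mathcal F_d$ that $\mathcal T_d$ lacks: nearby trajectories have nearby derivatives of every order. We measure the $h$-th derivative of the velocity on neighboring trajectories, by a recursive call, and integrate it. This gains a factor $\tau^h$ where a sweep gains only $\tau$.

## 4 Example

The field $v(y,t)=2ty/(1+t^2)$ has trajectories $y(t)=x(1+t^2)$, so its degree-two TPR loss is zero. One step of the classical fourth-order Runge–Kutta method has stage values $0$, $0.8x$, $1.12x$ and $2.12x$. It returns $299x/150$ instead of $2x$, although $y^{(5)}=0$.

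Now take $g_1=v(x,0)$ and $g_2=v(x+\tau g_1,\tau)$, and output $x+g_1+(g_2-g_1)/(2\tau)$. The error is $|x|\tau^2/(1+\tau^2)$. It tends to zero with $\tau$ but never vanishes for $x\ne0$, as Theorem 1 suggests. With inexact evaluations, Theorem 2 gives the optimal worst-case orders $\eta^{1/2},\eta^{3/4},\eta^{7/8},\eta^{15/16}$ for $N=2,3,4,5$.

## 5 Conclusion

A perfectly regularized CNF reaches the precision of its network with one evaluation when $d=1$, and with $\Theta(\ln\ln(1/\eta))$ evaluations for each $d\ge2$. We found the leading coefficient exactly for $d=2$, where it is $1/\ln2$, and within a factor of two for $\mathcal T_d$. For $\mathcal F_d$, we have not determined its growth between $d$ and $d^{1.99}$. The constant $c_0$ is enormous, so the separation between the classes is theoretical. Our results concern $y(1)$ rather than the log-density, and bounds on higher derivatives of $v$ could permit faster solvers.

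## A Proofs

In all lower bounds we take $D=1$ and $x=0$. The general case follows by translating and letting the field act on the first coordinate only. We repeatedly use the equivalence of norms on polynomials of degree at most $d$. Applying linear functionals shows that its constants do not depend on $D$.

### A.1 Proof of Theorem 1

We begin with two lemmas that are also used for Theorem 4.

**Lemma 1.** *Fix integers $b,L\ge1$. Suppose that a routine, given a block $I$ with $|I|<2b$ and a scale $\sigma$, changes only the coefficients in $I$ and achieves*
$$\|e_I^{\rm new}\|_\sigma\le C\big(\sigma^b\|e\|_\sigma+\|e_{I^c}\|_\sigma+\eta\sigma^{-2b}\big).$$
*Let $0<\theta\le\tau\le1$ and $w=\|e\|_\tau+\eta\,\theta^{-2^{L+2}b}$. Then $L$ calls, at scales at most $\tau\theta$, achieve*
$$|e_k^{\rm new}|\tau^k\le Cw\,\theta^{(Lb-k)_+}\quad\text{for all }k.$$
*Here $C$ may also depend on $b$ and $L$.*

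*Proof.* Put $\theta_j=\theta^{2^{L-j}}$. Call $j$ uses the scale $\sigma=\tau\theta_j$ and the block $I$ of indices with $(j-2)b<k<jb$. We show that afterwards
$$|e_k|\tau^k\le Cw\,\theta_j^{(jb-k)_+}.$$
This holds for $j=0$. Since $\theta_{j-1}=\theta_j^2$, before call $j$ we have
$$|e_k|\sigma^k\le Cw\,\theta_j^{\,k+2((j-1)b-k)_+}.$$
The exponent is at least $(j-1)b$ for every $k$, and at least $jb$ for $k\notin I$. Also $\eta\sigma^{-2b}\le\eta\theta_j^{-4b}\le w\theta_j^{jb}$, because $(j+4)2^{L-j}\le2^{L+2}$. So the call gives $\|e\|_\sigma\le Cw\theta_j^{jb}$. This proves the claim for $k<jb$, and the other coefficients have never been changed. ∎

**Lemma 2.** *Let $0<\varepsilon_1\le1/2$ and $0<\varepsilon_{j+1}\le\varepsilon_j/2$. Let $f_j$ be polynomials of degree at most $d$ with $f_j(0)=0$ and $|f_j'|\le\varepsilon_j$ on $[0,1]$. There are fields $v_0=0,v_1,v_2,\ldots\in\mathcal F_d$, where $v_j$ depends only on the first $j$ pairs $(\varepsilon_l,f_l)$, with the following properties. The trajectory of $v_j$ from $0$ is $y_j=f_1+\dots+f_j$, and for $J>j$:*

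*(a) $v_J(z,t)=v_j(z,t)$ whenever $|z-y_j(t)|\ge8\varepsilon_{j+1}$;*

*(b) $|v_J(z,t)-v_j(z,t)|\le\sum_{j<l\le J}|f_l'(t)|$ everywhere.*

*Proof.* Let $\phi(x)=\min\{1,(2-|x|)_+\}$ and
$$Y_j(x,t)=x+\sum_{l\le j}\phi\!\left(\frac{x}{4\varepsilon_l}\right)f_l(t).$$
The cutoffs vary on the sets $4\varepsilon_l<|x|<8\varepsilon_l$, which are disjoint. Thus $\partial_xY_j\ge3/4$ and $|\partial_x\partial_tY_j|\le1/4$ almost everywhere. So $v_j(Y_j(x,t),t)=\partial_tY_j(x,t)$ defines a field in $\mathcal F_d$.

The flows $Y_j$ and $Y_J$ agree for $|x|\ge8\varepsilon_{j+1}$. In both flows, the other trajectories fill the tube $|z-y_j(t)|<8\varepsilon_{j+1}$. On those trajectories the first $j$ cutoffs equal $1$. This gives (a) and (b). ∎

**Sufficiency of $d$ evaluations.** By (1), a sweep on a single index satisfies Lemma 1 with $b=1$, and it costs one evaluation. Take $\eta=0$, $\tau=1$ and $L=d$. The error is at most $C\theta$, and $\theta>0$ is arbitrary.

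**Insufficiency of $d-1$ evaluations.** Answer every query by $0$, and let $z_*$ be the output. Declare all queries active and set $\varepsilon_1=1/2$. At step $j$, put
$$F(t)=\int_0^t\prod_{i\text{ active}}(s-t_i)\,ds.$$
Then $\deg F\le d$ and $|F'|\le1$ on $[0,1]$. The leading coefficient is at least $1/d$, so $\max_{[0,1]}|F|\ge c$ for a fixed $c\in(0,1]$. The maximum is attained at $1$ or at an active time $t_i$.

In the first case, choose the sign of $f_j=\pm\varepsilon_jF$ so that $|z_*-y_j(1)|\ge c\varepsilon_j$, and stop. Otherwise, choose it so that $|z_i-y_j(t_i)|\ge c\varepsilon_j$, deactivate query $i$, and set $\varepsilon_{j+1}=c\varepsilon_j/8$. The process stops at some step $J\le d$.

While query $i$ is active, $f_j'(t_i)=0$, so the field stays zero there by (b). After deactivation it stays zero by (a). Thus all answers are exact for $v_J$. The error is at least $(c/2)(c/8)^{d-1}$, independently of the solver.

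The last assertion of Theorem 1 is proved at the end of Section A.2.

### A.2 Proof of Theorem 2

**Upper bound.** We treat all degrees at once. The case $d=2$ of the next lemma has $\rho=2$ and gives the required bound.

**Lemma 3.** *Let $\rho>1$ solve $\rho+\rho^2+\dots+\rho^{d-1}=d$. For $N>\binom d2$ and $0<\eta\le1$,*
$$E(\mathcal T_d,N,\eta)\le C\eta^{\,1-\rho^{-\left(N-\binom d2\right)}}.$$

*Proof.* Put $\tau=\eta^{1/d}$. Query $(x,0)$ and take the answer as $\hat p$. Then $|e_0|\le\tau^d$ and $\|e\|_\tau\le C\tau$. For $s=1,\dots,d-1$, sweep on $\{1,\dots,s\}$ at scale $\tau$. By (1), sweep $s$ gives $\|e\|_\tau\le C\tau^{s+1}$. After these $1+\binom d2$ evaluations, we know $y'$ on $[0,\tau]$ within $A\eta$, where $A\ge2$ depends only on $d$.

Let $\beta=1/(d2^d)$, and define the grid $t_n=\beta\tau^{\rho^{-n}}$ for $n\in\mathbb Z$. By the choice of $\rho$,
$$t_nt_{n-1}\cdots t_{n-d+2}=t_{n+1}^d/\beta.$$
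Call $n$ *good* if $t_n\ge2t_{n-1}$. Since $t_n/t_{n-1}=(\beta/t_n)^{\rho-1}$, every index below a good one is good, and $t_n\ge c$ when $n$ is not good. If $0$ is not good, then $\eta\ge c$ and the output $x$ suffices.

Suppose that $n\ge0$ is good and that $y'(t_i)$ is known within $A\eta$ for all $i\le n$. The latter holds for $n=0$. Interpolate the last $d$ values, and integrate from $(x,0)$ to obtain $\hat y_n$. For $t\in[t_n,1]$, each Lagrange basis polynomial is bounded on $[0,t]$ by $(2t)^{d-1}/(t_n\cdots t_{n-d+2})$. Therefore
$$|\hat y_n(t)-y(t)|\le\frac{A\eta}{2}\left(\frac{t}{t_{n+1}}\right)^d.\tag{2}$$
A query at $(\hat y_n(t_{n+1}),t_{n+1})$ now gives $y'(t_{n+1})$ within $A\eta/2+\eta\le A\eta$.

Continue until $n=N-\binom d2-1$ or $n+1$ is not good, and output $\hat y_n(1)$. By (2), the error is at most $C\eta^{1-\rho^{-n-1}}$ in the first case and $C\eta$ in the second. ∎

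**A family of parabolic flows.** Let $|\lambda|\le1/2$, and let $u$ be a $\frac12$-Lipschitz function with $|u|\le1/2$. The curves
$$x+u(x)t+\lambda t^2/2\tag{3}$$
are the trajectories of a field in $\mathcal F_2$. Indeed, the curves from $x$ and $x'$ stay at least $|x-x'|/2$ apart, and their velocities differ by at most $|x-x'|/2$.

Given $\lambda$, an answered query determines the parabola
$$P_i(t)=z_i+g_i(t-t_i)+\tfrac\lambda2(t-t_i)^2=x_i+u_it+\tfrac\lambda2t^2,$$
where $x_i=z_i-g_it_i+\lambda t_i^2/2$ and $u_i=g_i-\lambda t_i$. Put
$$\kappa_n=\frac n{4N},\qquad \ell_n=(8N)^{-3}\eta^{1-2^{1-n}}.$$
After $n$ answers, we maintain a closed interval $\Lambda_n$ of length $\ell_n$ such that, for all $\lambda\in\Lambda_n$ and $i,j\le n$,
$$|u_i-u_j|\le\kappa_n\big(|x_i-x_j|+\eta\big),\qquad |u_i|\le n\ell_1.\tag{4}$$
For such $\lambda$, define
$$u^\lambda(x)=\min\Big\{\max_iu_i,\ \min_i\big(u_i+\kappa_n|x-x_i|\big)\Big\}.$$
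This function is $\kappa_n$-Lipschitz and bounded by $n\ell_1$, and $|u^\lambda(x_i)-u_i|\le\kappa_n\eta$. At time $t_i$, the trajectory (3) from $x_i$ has position within $\eta/4$ of $z_i$ and velocity within $\eta/4$ of $g_i$. So all answers are valid for the resulting field $v^\lambda$.

**Answering the queries.** Start with $g_1=0$ and $\Lambda_1=[0,\ell_1]$. At query $n+1\le N$, put $\Delta_i=|t_{n+1}-t_i|$. Choose $\lambda_*\in\Lambda_n$ with
$$|z_{n+1}-P_i(t_{n+1})|\ge\frac{\ell_n\Delta_i^2}{4N}\quad\text{for all }i\le n.$$
This is possible because each $i$ excludes a set of length at most $\ell_n/N$. Answer with $v^{\lambda_*}(z_{n+1},t_{n+1})$.

At $\lambda_*$, let $G_i=|x_{n+1}-x_i|+\eta$. Since $u_{n+1}=u^{\lambda_*}(x_{n+1})$, we have $|u_{n+1}-u_i|\le\kappa_nG_i$, and hence $|z_{n+1}-P_i(t_{n+1})|\le2G_i$. Thus $G_i\ge\ell_n\Delta_i^2/(8N)$. Multiplying by $G_i\ge\eta$ and using $\ell_{n+1}^2=\eta\ell_n/(8N)^3$ gives
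$$\ell_{n+1}\Delta_i\le G_i/(8N).\tag{5}$$

Let $\Lambda_{n+1}\subset\Lambda_n$ have length $\ell_{n+1}$ and contain $\lambda_*$. On this interval, $u_{n+1}-u_i$ and $x_{n+1}-x_i$ each vary by at most $\ell_{n+1}\Delta_i$. The first part of (4) follows from (5), because
$$\kappa_nG_i+\frac{G_i}{8N}\le\kappa_{n+1}\Big(G_i-\frac{G_i}{8N}\Big).$$
The second part holds because $|u_{n+1}|\le n\ell_1+\ell_{n+1}$.

**The remaining uncertainty.** In (3), $y(1)=u(0)+\lambda/2$. Put $\ell=\ell_N/N$ and $\delta=\ell/64$.

Suppose some $\lambda\in\Lambda_N$ has $|x_i|\ge\delta$ for all $i$. Then both functions $u^\lambda(x)\pm\frac14(\delta-|x|)_+$ give fields consistent with the answers. Their endpoints differ by $\delta/2$, so the error is at least $\ell/256$.

Otherwise, the intervals $\{\lambda\in\Lambda_N:|x_i|\le\delta\}$ cover $\Lambda_N$. One of them contains two values $\lambda$ and $\lambda+\ell$. Then $\ell t_i^2/2\le2\delta$, so $t_i\le1/4$. At both values, $|u^\lambda(0)-u_i|\le(\delta+\eta)/4$. The endpoints therefore differ by at least
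$$\ell\left(\tfrac12-t_i\right)-\tfrac{\delta+\eta}2\ge\tfrac\ell5-\tfrac\eta2.$$
Since the solver's worst-case error is also at least $\eta$, it is at least $\ell/13$. In both cases it is at least $\ell_N/(256N)$, which proves Theorem 2.

**Exact evaluations.** Let $\eta=0$, and repeat the construction from $\ell_1=(8N)^{-3}$. Since $G_i>0$ whenever $\Delta_i>0$, we can choose some $\ell_{n+1}\in(0,\ell_n]$ satisfying (5). The error is again at least $\ell_N/(256N)>0$. This completes Theorem 1. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Convexity gives $\rho^j\le1+\frac jd(\rho^d-1)$. Summing over $1\le j<d$ yields
$$\rho^d\ge\frac{d+1}{d-1}\ge\exp(2/d).$$
By Lemma 3, $\binom d2+\lceil\frac12d^2\ln\ln\frac1\eta\rceil$ evaluations give error at most $C\eta$.

**Construction of a hard field.** Treat the output as query $N+1$, at time $t_{N+1}=1$, and put $\gamma=1/(N+1)$. Let $\mathcal P_0$ be the set of polynomials of degree less than $d$ with $|p|\le\gamma$ on $[0,1]$. As the queries arrive, define
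$$W_n(t)=\max_{p\in\mathcal P_n}\int_0^tp,\qquad \sigma_n=\eta+W_{n-1}(t_n),$$
$$\mathcal P_n=\{p\in\mathcal P_{n-1}:|p(t_n)|\le\gamma\sigma_n\}.$$
These sets are compact and symmetric. Starting from $y_0=0$, we can therefore choose $p_n\in\mathcal P_{n-1}$ so that
$$y_n(t)=y_{n-1}(t)+3^{-n}\int_0^tp_n\quad\text{satisfies}\quad|z_n-y_n(t_n)|\ge3^{-n}W_{n-1}(t_n).$$
Let $T_n(t)$ be the interval with center $y_n(t)$ and radius $\frac12\,3^{-n}W_n(t)$. Then $T_n(t)\subset T_{n-1}(t)$. Set
$$v_n(z,t)=\operatorname{sign}(p_n(t))\Big(3^{-n}|p_n(t)|-\gamma\operatorname{dist}\big(z,T_{n-1}(t)\big)\Big)_+,$$
and answer query $n$ with $\sum_{j\le n}v_j(z_n,t_n)$.

The field $v=\sum_{j\le N+1}v_j$ is continuous and $1$-Lipschitz in $z$. The curve $y_{N+1}$ stays in all the intervals $T_n(t)$, so it is a trajectory of $v$. Hence $v\in\mathcal T_d$. For $j>n$, we have $p_j\in\mathcal P_n$ and
$$\operatorname{dist}\big(z_n,T_{j-1}(t_n)\big)\ge\tfrac12\,3^{-n}W_{n-1}(t_n)\ge3^{-j}W_{n-1}(t_n).$$
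Thus $|v_j(z_n,t_n)|\le3^{-j}\eta$, and all answers are valid. The solver's error is at least $3^{-N-1}W_N(1)$.

**A volume estimate.** Let $S$ consist of the positive integers among $d-1,d-3,\dots$. It has $m=\lfloor d/2\rfloor$ elements, with sum $M=\lfloor d^2/4\rfloor$. Fix $\tau\in[\eta^{1/(d-1)},1]$. For $a\in\mathbb R^S$, define
$$q_a(t)=\eta\Big(\sum_{k\in S}a_k(t/\tau)^{k/2}\Big)^2,\qquad Q_n(a)=|a|^2+\sum_{i\le n,\ t_i>\tau}\frac{q_a(t_i)}{\sigma_i}.$$
The elements of $S$ have equal parity, so $q_a$ is a polynomial of degree less than $d$. It is nonnegative on $[0,1]$.

Suppose $Q_n(a)\le1$. Cauchy–Schwarz gives $q_a\le m$ on $[0,1]$ and $q_a\le m\eta$ on $[0,\tau]$. Also $q_a(t_i)\le\sigma_i$ for $i\le n$ with $t_i>\tau$. Hence $(\gamma/m)q_a\in\mathcal P_n$. By homogeneity, for all $a$,
$$\int_0^tq_a\le\frac m\gamma W_n(t)Q_n(a).\tag{6}$$

Nonnegativity and rescaling give $q_a(t)\le(C/t)\int_0^tq_a$. So if $t_n>\tau$, the form $Q_n-Q_{n-1}$ is at most $(CN/t_n)Q_{n-1}$. It has rank one, so
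$$\det Q_n\le(1+CN/t_n)\det Q_{n-1}.$$
The quadratic form $a\mapsto\int_0^1q_a$ has determinant $c\,\eta^m\tau^{-M}$. Taking determinants in (6), with $n=N$ and $t=1$, gives
$$c\,\eta^m\tau^{-M}\le\big(CN\,W_N(1)\big)^m\prod_{i\le N,\ t_i>\tau}\frac{CN}{t_i}.\tag{7}$$

**Counting the queries.** If $E(\mathcal T_d,N,\eta)\le K\eta$, some solver has error at most $2K\eta$. For that solver, $W_N(1)\le2K3^{N+1}\eta$. Put $\xi_i=\ln(1/t_i)\in[0,\infty]$ and $X_0=\ln(1/\eta)/(d-1)$. Taking logarithms in (7) gives
$$MX\le B+\sum_{\xi_i<X}\xi_i\qquad(0\le X\le X_0),\tag{8}$$
where $B=C_{d,K}N\ln(N+1)$.

List the $\xi_i$ below $X_0$ in increasing order, and let $B_j$ be $B$ plus the sum of the first $j$. By (8), the next one is at most $B_j/M$. Hence $B_{j+1}\le(1+1/M)B_j$. Now take $X=X_0$ in (8). Since $M\ge d-1$,
$$\ln(1/\eta)\le B(1+1/M)^N.$$
Finally, $\ln(1+1/M)\le1/\sqrt{M(M+1)}\le1/(M+\frac14)\le4/d^2$. Therefore $N\ge(\frac14-o(1))d^2\ln\ln(1/\eta)$. ∎

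### A.4 Proof of Theorem 4

**Lower bound.** For $d\le5$, Theorem 2 and $\mathcal F_2\subset\mathcal F_d$ give the stronger bound $(1-o(1))\log_2\ln(1/\eta)$. Let $d\ge6$, and put
$$n=\lfloor(d-2)/4\rfloor\ge d/9,\qquad a=d-1-2n\ge d/2.$$
Consider a solver with $nJ$ queries, where $\eta^{-3^{1-J}}\ge2$. Set $\varepsilon_j=\alpha\,\eta^{1-3^{1-j}}$ for $j\le J$, with a small constant $\alpha=\alpha(d)$. These numbers satisfy the assumptions of Lemma 2, and $\varepsilon_{j+1}^3=\alpha^2\eta^2\varepsilon_j$.

In phase $j$, answer $n$ queries using $v_{j-1}$. Then put
$$F(t)=\int_0^ts^a\prod_{i\text{ in phase }j}(s-t_i)^2\,ds.$$
The product is the square of a monic polynomial, so rescaling gives $F(t)\ge ct^d$. Choose $f_j=\lambda F$, with $\lambda\in[0,\varepsilon_j]$, so that
$$|z_i-y_j(t_i)|\ge\frac{c\,\varepsilon_jt_i^d}{4d}\tag{9}$$
for every query of the phase. In the last phase, impose (9) also on the output, at time $1$. There are at most $d$ conditions, and each excludes a set of length at most $\varepsilon_j/(2d)$. So a suitable $\lambda$ exists.

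We check that an answer from phase $j$ is valid for $v_J$. It is exact for $v_j$, by (b) and $f_j'(t_i)=0$. Let $j<J$. If $|z_i-y_j(t_i)|\ge8\varepsilon_{j+1}$, the answer remains exact by (a). Otherwise (9) gives $t_i^d\le C\varepsilon_{j+1}/\varepsilon_j$. By (b), the error of the answer is then at most
$$2\varepsilon_{j+1}t_i^{d/2}\le C\sqrt{\varepsilon_{j+1}^3/\varepsilon_j}=C\alpha\eta\le\eta.$$

The solver's error is thus at least $c\,\eta^{1-3^{1-J}}$. This exceeds $K\eta$ for some $J=\log_3\ln(1/\eta)-O_{d,K}(1)$. Since $9\ln3<10$, the lower bound follows.

**A faster routine.** A *routine of size $n$* takes a base point $(z_0,t_0)$, an estimate $\hat p$, a block $I$ with $|I|\le n$, and a scale $\tau\le1/2$ with $t_0+2\tau\le1$. It queries only times in $[t_0,t_0+2\tau]$, changes only the coefficients in $I$, and achieves on $\mathcal F_d$
$$\|e_I^{\rm new}\|_\tau\le C\big(\tau^n\|e\|_\tau+\|e_{I^c}\|_\tau+\eta\tau^{-n}\big).\tag{10}$$
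Here $C$ may depend on $n$, which will be bounded in terms of $d$. Two sweeps form a routine of size $2$, with at most $4$ evaluations.

Given a routine of size $2b$, we construct one of size $n=2^{98}b$. Put $h=32b$ and $r=n/h=2^{93}$. Apply Lemma 1 with $L=96$ and $\theta=\tau$, noting that $Lb=3h$. At any base point, $96$ calls of the smaller routine achieve
$$\max_{k<2h}|e_k^{\rm new}|\tau^k\le C\delta,\qquad\text{where }\delta=\tau^h\|e\|_\tau+\eta\tau^{-n}.\tag{11}$$

One *round* of the new routine works as follows. For $0\le i\le r$, let $s_i=t_0+i\tau/r$, and let $y_i$ be the trajectory through $(\hat y(s_i),s_i)$. In particular, $y_0=y$. By Grönwall's inequality, on $[0,1]$,
$$|y_i-y|\le3|\hat y(s_i)-y(s_i)|\le C\tau\|e\|_\tau.$$
Because $v\in\mathcal F_d$, the difference $y_i-y$ is a polynomial of degree at most $d$. So all its Taylor coefficients at $s_i$ are at most $C\tau\|e\|_\tau$. Consequently, $y_i'-\hat p$, expanded at $s_i$, has $\tau$-norm at most $C\|e\|_\tau$.

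Run (11) at each base point $(\hat y(s_i),s_i)$, starting from a copy of $\hat p$. All query times are at most $t_0+\tau+2\tau^2\le t_0+2\tau$. For $k<2h$, we obtain the $k$-th Taylor coefficient of $y_i'$ at $s_i$ within $C\delta\tau^{-k}$. If $k\ge h$, the same bound holds for the coefficient of $y'$, because $\tau\|e\|_\tau\le\delta\tau^{-k}$. If $i=0$, it holds for every $k<2h$.

Subtract the coefficients of $\hat p$, and multiply the datum of order $k$ by $\tau^k$. Within $C(\delta+\|e_{I^c}\|_\tau)$, we now know the scaled Taylor coefficients of $e_I$

- of orders $0,\dots,h-1$ at $s_0$, and
- of orders $h,\dots,2h-1$ at $s_1,\dots,s_r$.

These data determine any polynomial $f$ with indices in $I$. To see this, suppose they all vanish. The derivative $f^{(h)}$ is a power of $t-t_0$ times a polynomial of degree less than $n$. It has $rh=n$ zeros away from $t_0$, counted with multiplicity, so it is zero. The data at $s_0$ then give $f=0$.

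After rescaling time, this injective linear map does not depend on $\tau$. Apply a fixed left inverse to the data, and add the result to $\hat p$. The round achieves
$$\|e_I^{\rm new}\|_\tau\le C\big(\tau^h\|e\|_\tau+\|e_{I^c}\|_\tau+\eta\tau^{-n}\big).$$
Repeating it $r$ times gives (10).

The new routine makes $96r(r+1)\le2^{193}$ calls to a routine $2^{97}$ times smaller. For $n=2\cdot2^{97j}$, its cost is therefore at most $4n^{193/97}\le4n^{1.99}$.

**Reaching error $O(\eta)$.** Take the smallest such $n$ with $n\ge2d$, so that $n\le2^{98}d$. Use the base point $(x,0)$ and the block of all indices. Suppose $\|e\|_1\le R\eta$, which holds initially with $R=C/\eta$. Apply (10) with $\tau=R^{-1/(2n)}$. Then
$$\|e^{\rm new}\|_1\le\tau^{-d}\|e^{\rm new}\|_\tau\le CR^{3/4}\eta.$$
While $R$ exceeds a constant depending on $d$, we have $\tau\le1/2$ and $CR^{3/4}\le R^{4/5}$. So after $\ln\ln(1/\eta)/\ln(5/4)+O_d(1)$ calls, the error is at most $C\eta$. Each call costs at most $4(2^{98}d)^{1.99}$ evaluations, which proves Theorem 4. ∎
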